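# False Discovery Rates Under Limited Independence of P-values With Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We find, up to constant factors, the largest false discovery rate (FDR) of the Benjamini–Hochberg step-up rule and of its step-down form when every $r$ of the p-values are independent. Null p-values are uniform, the others have concave distribution functions, and the number of hypotheses is unrestricted. As the nominal level $\alpha$ tends to zero, the largest FDR of the step-up rule has order $\alpha\log(1/\alpha)$ for $r=2,3,4$, order $\alpha\{\log(1/\alpha)\}^{1/3}$ for $r=5,6$, and order $\alpha$ for $r\ge7$. In this model, seven-wise independence is therefore the least that keeps the FDR within a constant multiple of $\alpha$. The step-down rule never rejects more hypotheses, yet its largest FDR has order $\alpha\log(1/\alpha)$ for every fixed $r\ge2$.

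**Keywords:** Benjamini–Hochberg rule; false discovery rate; limited independence; moment problem; order statistics; step-down rule

## 1 Introduction

Large screening studies report many p-values, and their dependence is usually described a few at a time. We ask what such a description can guarantee about the FDR.

Given p-values $p_1,\ldots,p_n$ and a level $0<\alpha<1$, let $N(t)$ be the number of these not exceeding $t\alpha/n$. The step-up rule of Benjamini and Hochberg (1995) rejects the smallest
$$
\mathrm{SU}=\max\{k\ge0: N(k)\ge k\} \tag{1}
$$
p-values. Its step-down form rejects the smallest
$$
\mathrm{SD}=\min\{k\ge0: N(k+1)<k+1\}. \tag{2}
$$
Always $\mathrm{SD}\le\mathrm{SU}$. The FDR is the mean of the false discovery proportion (FDP), which is zero when nothing is rejected.

Yu and Zelterman (2018) study the distribution of the count (2), whose null limit is of Borel–Tanner type (see also Finner and Roters, 2002). They require the marginal distribution function of the p-values to be concave. Their equation (3) is written in terms of the joint density of a few p-values, and their tables index dependence by pairwise correlation.

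This suggests a question. Suppose the marginals are concave and every $r$ of the p-values are independent, so no description of $r$ at a time shows any dependence. How large can the FDR be?

Both rules have FDR at most $\alpha$ under independence or positive regression dependence (Benjamini and Yekutieli, 2001; Sarkar, 2002). The closest earlier result is due to Su (2018). If the nulls are independent but the alternatives depend on them arbitrarily, both rules have FDR at most $\alpha\{1+\log(1/\alpha)\}$, and this is asymptotically sharp for the step-up rule. Chi, Ramdas, and Wang (2022) obtain a bound of the same order for weakly negatively dependent nulls. Other worst-case results treat dependency graphs (Nguyen and Fithian, 2025), Gaussian statistics (Lei, 2026), and conditional independence (Li and Zhang, 2026). None gives a bound of order $\alpha$ under $r$-wise independence.

The form of our question comes from hashing with linear probing, where the Borel–Tanner law also appears. There, five-wise independence gives constant expected search time (Pagh, Pagh, and Ružić, 2009) and four-wise independence does not (Pătraşcu and Thorup, 2016). Benjamini, Kozma, and Romik (2006) and Narayanan (2018) study how far a random walk with limited independence can travel. We need instead the probability that such a walk, with almost no drift, stays on one side of a line.

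Section 2 states the results. Section 3 locates the distribution of SU and derives the upper bounds. Section 4 describes sampling schemes that attain them, and Section 5 gives a consequence for planning studies. Appendixes A, B, and C complete the proofs.

## 2 Simultaneous Testing With Limited Independence

Let $\Psi_i$ be the distribution function of $p_i$. We assume that every $\Psi_i$ is concave on $[0,1]$ and that the null p-values are uniform. The alternatives need not be identically distributed and may have mass at zero.

The p-values are *$r$-wise independent* if any $r$ or fewer of them, null or not, are mutually independent. Let $F_r^{\rm SU}(\alpha)$ and $F_r^{\rm SD}(\alpha)$ be the suprema of the FDR of rules (1) and (2) over all $n$, all sets of nulls, and all $r$-wise independent distributions with such marginals.

Put $L=\log(e/\alpha)$. We write $f\asymp g$ when $f/g$ lies between two positive constants for all $0<\alpha<1$.

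**Theorem 1.** *With uniform nulls and concave marginals, and with absolute constants,*
$$
F_r^{\rm SU}(\alpha)\asymp
\begin{cases}
\alpha L & r=2,3,4,\\
\alpha L^{1/3} & r=5,6,\\
\alpha & r\ge7 .
\end{cases}
$$

**Theorem 2.** *With uniform nulls and concave marginals, for every $r\ge2$ and with constants depending only on $r$,*
$$
F_r^{\rm SD}(\alpha)\asymp\alpha L .
$$

The lower bounds hold even when the nulls are mutually independent and the alternatives are exchangeable with a common nonincreasing density.

Concavity is essential in Theorem 1. Appendix C shows that without it the step-up rule also reaches order $\alpha L$ for every fixed $r$.

These theorems give orders of magnitude. We do not determine the constants, and we do not claim that any finite $r$ gives FDR at most $\alpha$.

Below, $c$ and $C$ are positive constants that may change between occurrences. They are absolute in Section 3 and Appendix A, and may depend on $r$ elsewhere.

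## 3 Distribution of the Step-Up Count

Let $\Lambda(t)=\mathrm E\,N(t)$, a concave function on $[0,\infty)$. Let $m$ be the smallest nonnegative integer with
$$
\Lambda(2^m)<2^m-2^{m/2}. \tag{3}
$$
This depends only on the marginals.

**Proposition 1.** *Suppose the p-values are $d$-wise independent with concave marginals, where $d\ge4$.*

*(a) For $j\ge m$,* $\ \Pr[\,2^j\le \mathrm{SU}<2^{j+1}]\le C\,2^{-(j-m)/2}$.

*(b) For $0\le j<m$,* $\ \Pr[\,\mathrm{SU}<2^{j+1}]\le C\,(m-j)^{-2/3}$.

*(c) If $d\ge6$, the exponent $2/3$ in (b) can be replaced by $11/10$.*

The proof is in Appendix A. All that matters about $11/10$ is that it exceeds one. The exponent $2/3$ cannot be increased for $d=4$ or $5$, since the calculation below would then contradict the lower bound of Section 4.

We now prove the upper bounds in both theorems. Let $R$ be either count, and let $V(t)$ be the number of nulls counted in $N(t)$. If $2^j\le R<2^{j+1}$, the FDP is at most $2^{-j}V(2^{j+1})$. Under pairwise independence this variable has mean at most $2\alpha$ and standard deviation at most $(2\alpha)^{1/2}2^{-j/2}$.

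Let $j_0$ be the smallest integer with $2^{j_0}\ge1/\alpha$. Then
$$
\mathrm E[\,\mathrm{FDP};\,R\ge2^{j_0}]\le2\alpha+\sum_{j\ge j_0}(2\alpha)^{1/2}2^{-j/2}\le7\alpha. \tag{4}
$$
Each $j<j_0$ adds at most $2\alpha$, so both rules have FDR at most $C\alpha L$ for $r\ge2$. This routine bound is in the spirit of Su (2018).

For the step-up rule we improve it with the usual leave-one-out count (Ferreira and Zwinderman, 2006). Let $\mathrm{SU}_i$ be the value of (1) after the null $p_i$ is replaced by zero. If hypothesis $i$ is rejected, then $\mathrm{SU}_i=\mathrm{SU}$. Hence
$$
\mathrm E[\,\mathrm{FDP};\,\mathrm{SU}<2^{j_0}]\le\frac{2\alpha}{n}\sum_{i\ \rm null}\ \sum_{j<j_0}
\Pr[\,2^j\le\mathrm{SU}_i<2^{j+1}\mid p_i\le2^{j+1}\alpha/n\,]. \tag{5}
$$

Given the conditioning event, the other p-values are $(r-1)$-wise independent with unchanged marginals. The constant zero also has a concave distribution function. Proposition 1 therefore applies with $d=r-1$ and with a value of $m$ that does not depend on $j$.

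For $r\ge5$, the inner sum in (5) is at most $C+C\sum_{k\le j_0}k^{-2/3}\le CL^{1/3}$. For $r\ge7$, it is at most $C+C\sum_{k\ge1}k^{-11/10}\le C$. Together with (4), this proves the upper bounds.

## 4 Sampling Dependent Alternatives

A single uniform null gives FDR equal to $\alpha$, so the lower bounds need proof only for small $\alpha$. Since $F_r^{\rm SU}$ is nonincreasing in $r$, it suffices to treat $r=4$ and $r=6$ in Theorem 1.

As in Su (2018), we let the number of rejections follow the size of the smallest null p-value. The difficulty is to do so while leaving every $r$ p-values independent.

Set
$$
J=\lfloor\tfrac13\log_2(1/\alpha)\rfloor,\qquad K=4^J,\qquad n=2K .
$$
Take $K$ independent uniform nulls. The $K$ alternatives are $\alpha\,\tau(u_i)/n$, where each $u_i$ is uniform on $[0,K]$ and $\tau$ is given in Table 1. Each $\tau$ is convex and strictly increasing with $\tau(0)=0$, so the alternatives have a nonincreasing density.

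**Table 1.** Three sampling schemes. The constants $a$ and $c$ depend only on $r$.

| Case | Rule | $r$ | $\tau(u)$ | $q$ |
|---|---|---|---|---|
| (i) | step-up | 4 | $(1+2^{-J})u$ | $c$ |
| (ii) | step-up | 6 | $(1+2^{-J})u$ | $cJ^{-2/3}$ |
| (iii) | step-down | any $r\ge2$ | $\max\{u/K,\ u-a(u+2^J)^{1/2}\}$ | $c$ |

**Proposition 2.** *Fix a row of Table 1 and let $\alpha$ be sufficiently small. For each integer $s$ with $J\le s\le2J-3$ there is an exchangeable, $(r-1)$-wise independent law $\nu_s$ for the uniform variables $u_1,\ldots,u_K$, with the following properties.*

*(a) With $\nu_s$-probability at least $q$, the rule rejects between $2^{s-1}$ and $2^{s+2}$ hypotheses for every choice of null p-values of which at most one is $\le\alpha$.*

*(b) If $w_s\ge0$ and $\sum w_s\le2^{-J}$, there is another exchangeable, $(r-1)$-wise independent law $\nu_0$ with uniform marginals such that $(1-\sum w_s)\nu_0+\sum w_s\nu_s$ is $r$-wise independent.*

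The proof is in Appendixes B and C.

Let $B_s$ be the event that exactly one null is $\le\alpha$ and that it lies in $(2^{s-2}\alpha/n,\ 2^{s-1}\alpha/n]$. These events are disjoint. Since $\alpha K\le2^{-J}$, their probabilities satisfy
$$
w_s=\alpha2^{s-3}(1-\alpha)^{K-1}\ge\alpha2^{s-4},\qquad \sum w_s\le2^{-J}.
$$
Given the nulls, sample the $u_i$ from $\nu_s$ on $B_s$, and from $\nu_0$ if no $B_s$ occurs.

Any $r-1$ alternatives are then independent of each other and of the whole vector of nulls. Any $r$ alternatives are independent by (b). So all $n$ p-values are $r$-wise independent.

On $B_s$, with conditional probability at least $q$, the small null is rejected and the FDP is at least $2^{-s-2}$. Therefore
$$
\mathrm{FDR}\ge\sum_s \alpha2^{s-4}\,q\,2^{-s-2}=(J-2)\,q\,\alpha/64. \tag{6}
$$
The rows of Table 1 give the orders $\alpha L$, $\alpha L^{1/3}$, and $\alpha L$, which are the required lower bounds.

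## 5 Consequences for Planning Studies

Yu and Zelterman (2018) use a fitted marginal distribution to forecast the number of discoveries. Our two propositions show how far such a forecast survives dependence that is invisible in low dimensions.

For the step-up rule with concave marginals, four-wise independence fixes the order of magnitude. By Proposition 1, for $x\ge2$ the value $\mathrm{SU}+1$ is within a factor $x$ of $2^m$, except with probability at most $C(\log x)^{-2/3}$.

No fixed order of independence does this for the step-down rule. In case (iii), draw the alternatives from $\nu_s$ independently of the nulls. The marginals are the same for all $s$ and the p-values are $(r-1)$-wise independent. Yet, with probability bounded away from zero, SD is within a factor of four of $2^s$, where $2^s$ is any chosen power of two from $K^{1/2}$ to $K/8$.

## References

Alon N, Goldreich O, and Mansour Y (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters* **88**: 107–10.

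Benjamini I, Gurel-Gurevich O, and Peled R (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Benjamini I, Kozma G, and Romik D (2006). Random walks with $k$-wise independent increments. *Electronic Communications in Probability* **11**: 100–7.

Benjamini Y, and Hochberg Y (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society* B **57**: 289–300.

Benjamini Y, and Yekutieli D (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* **29**: 1165–88.

Chi Z, Ramdas A, and Wang R (2022). Multiple testing under negative dependence. arXiv:2212.09706.

Ferreira JA, and Zwinderman AH (2006). On the Benjamini–Hochberg method. *Annals of Statistics* **34**: 1827–49.

Finner H, and Roters M (2002). Multiple hypotheses testing and expected number of type I errors. *Annals of Statistics* **30**: 220–38.

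Lei L (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li Z, and Zhang Z (2026). Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence. arXiv:2612.48850.

Massart P (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**: 1269–83.

Narayanan S (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

Nguyen DT, and Fithian W (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Pagh A, Pagh R, and Ružić M (2009). Linear probing with constant independence. *SIAM Journal on Computing* **39**: 1107–20.

Pătraşcu M, and Thorup M (2016). On the $k$-independence required by linear probing and minwise independence. *ACM Transactions on Algorithms* **12**: article 8.

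Sarkar SK (2002). Some results on false discovery rate in stepwise multiple testing procedures. *Annals of Statistics* **30**: 239–57.

Su WJ (2018). The FDR-linking theorem. arXiv:1812.08965.

Yu C, and Zelterman D (2018). Distributions associated with simultaneous multiple hypothesis testing. arXiv:1802.09018.

## Appendix A: Details of Section 3

It suffices to take $d=4$ or $d=6$. A polynomial of degree at most $d$ in the counts $N(t)$ has the same mean as under full independence, so joint cumulants of order at most $d$ add over the p-values.

A joint cumulant of at most six indicators is bounded in absolute value by $C$ times the probability of any one of the events. This holds because every term in its expansion has a factor no larger than that probability.

By concavity, $\Lambda(t)/t$ and each $\Psi_i(t)/t$ are nonincreasing.

### Part (a)

By (3), $\Lambda(t)\le t-t2^{-m/2}$ for $t\ge2^m$. An interval of length $\ell\ge1$ to the right of $2^m$ therefore has expected count at most $\ell$. The fourth central moment of that count is at most $3\ell^2+\ell\le4\ell^2$.

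For an integer $k$ in $[2^j,2^{j+1})$, the interval $(2^j,k]$ is a union of dyadic intervals of distinct lengths $2^s$ with $s<j$. There are $2^{j-s}$ candidates of length $2^s$. Hence
$$
\mathrm E\max_k|N(k)-\Lambda(k)|\le2^{j/2}+\sum_{s<j}(2^{j-s}4^{s+1})^{1/4}\le C2^{j/2}.
$$
If $\mathrm{SU}=k$, then $N(k)-\Lambda(k)\ge2^{j-m/2}$. Markov's inequality proves (a).

### Parts (b) and (c): reduction to small drift

Let $\mathcal A=\{\mathrm{SU}<2^{j+1}\}$ and $T=\lfloor(m-j)/4\rfloor$. We may assume $T$ is large. Consider the integers $t$ in the window $[2^{m-2T},2^{m-T}]$. These satisfy $t\ge4^T$ and $t\ge2^{j+1}$, so $N(t)<t$ on $\mathcal A$.

Inequality (3) fails at $m-1$. By concavity, throughout the window,
$$
\Lambda(t)\ge t-\eta\sqrt t,\qquad \eta=2^{(1-T)/2}.
$$

If $\Lambda(t)\ge t+T\sqrt t$ at some integer in the window, Chebyshev's inequality gives
$$
\Pr[\mathcal A]\le\Lambda(t)/\{\Lambda(t)-t\}^2\le2/T^2,
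$$
and we are done. So assume $|\Lambda(t)-t|\le T\sqrt t$ at all of these integers. In particular, $\Lambda(t)\le2t$.

Let $M\le T$ be a power of two. Divide each of the $T$ octaves of the window into $M$ equal parts, giving a grid of $TM+1$ integers. Write
$$
Z_t=\{\Lambda(t)-N(t)\}/\sqrt t,
$$
and use a bar for an average over the grid. On $\mathcal A$ every $Z_t\ge-\eta$, so
$$
\overline{|Z|}\le\overline Z+2\eta,\qquad \overline{|Z|^3}\le\overline{Z^3}+2\eta^3. \tag{7}
$$

### Upper bounds on averages

For grid points $t_1\le\cdots\le t_k$ with $2\le k\le d$,
$$
|\mathrm{cum}(Z_{t_1},\ldots,Z_{t_k})|\le\frac{Ct_1}{(t_1\cdots t_k)^{1/2}}\le C\prod_{l=2}^k(t_1/t_l)^{1/2}. \tag{8}
$$
The sum of $(t/u)^{1/2}$ over grid points $u\ge t$ is at most $CM$. Thus the $k$th cumulant of $\overline Z$ is at most $CT^{1-k}\le CT^{-k/2}$ in absolute value, and
$$
\mathrm E\,(\overline Z)^d\le CT^{-d/2},\qquad \mathrm E\,\overline{Z^4}\le C. \tag{9}
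$$

When $d=6$, expand $\mathrm E\,Z_t^3Z_u^3$ in cumulants for $t\le u$. A partition with a block containing both $t$ and $u$ contributes at most $C(t/u)^{1/2}$ by (8). The only other partition without singletons gives a product of two third cumulants, which is at most $C(tu)^{-1/2}$. Summing gives
$$
\mathrm E\,(\overline{Z^3})^2\le C/T. \tag{10}
$$

### A lower bound on the mean square

Let $t'$ be the grid point following $t$, so $t/(2M)\le t'-t\le t/M$. Put
$$
\Delta_t=(M/t)^{1/2}(\sqrt{t'}Z_{t'}-\sqrt tZ_t),\qquad
\pi_{it}=\Pr[\,t<np_i/\alpha\le t'\,].
$$
Concavity of each $\Psi_i$ gives
$$
\pi_{it}\le(t'-t)/t'\le\min(1/2,\,1/M).
$$
The sum $\sum_i\pi_{it}=\Lambda(t')-\Lambda(t)$ differs from $t'-t$ by at most $3T\sqrt t$. Since $t\ge4^T$, it lies between $t/(4M)$ and $2t/M$.

It follows that $1/8\le\mathrm E\Delta_t^2\le2$ and $\mathrm{Var}(\Delta_t^2)\le C$. For $t<u$,
$$
|\mathrm{Cov}(\Delta_t,\Delta_u)|=\frac{M}{\sqrt{tu}}\sum_i\pi_{it}\pi_{iu}\le\frac2M\Big(\frac tu\Big)^{1/2},
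\qquad
|\mathrm{cum}(\Delta_t,\Delta_t,\Delta_u,\Delta_u)|\le\frac{CM}{u}.
$$
The covariance of $\Delta_t^2$ and $\Delta_u^2$ is twice the square of $\mathrm{Cov}(\Delta_t,\Delta_u)$ plus this fourth cumulant. Its absolute values sum over $u>t$ to at most $C/M+CM^2/t\le C$.

Hence $\sum\Delta_t^2$ has mean at least $TM/8$ and variance at most $CTM$. Also $\Delta_t^2\le2M(2Z_{t'}^2+Z_t^2)$, so $\sum\Delta_t^2\le12TM^2\,\overline{Z^2}$. Chebyshev's inequality gives
$$
\Pr[\,\overline{Z^2}<1/(192M)\,]\le C/(TM). \tag{11}
$$

### Conclusion

For (b), take $M=1$. By (9) and (11), outside an event of probability $CT^{-2/3}$ we have $\overline Z\le T^{-1/3}$ and $\overline{Z^2}\ge1/192$. Hölder's inequality gives
$$
(\overline{Z^2})^3\le(\overline{|Z|})^2\ \overline{Z^4}.
$$
On $\mathcal A$, this and (7) force $\overline{Z^4}\ge cT^{2/3}$. By (9), that has probability at most $CT^{-2/3}$.

For (c), take $T^{1/10}\le M<2T^{1/10}$. Outside an event of probability $CT^{-3/2}+CT^{-11/10}$ we have $\overline Z\le T^{-1/4}$ and $\overline{Z^2}\ge cT^{-1/10}$. The Cauchy–Schwarz inequality gives
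$$
(\overline{Z^2})^2\le\overline{|Z|}\ \overline{|Z|^3}.
$$
On $\mathcal A$, this and (7) force $\overline{Z^3}\ge cT^{1/20}$. By (10), that has probability at most $CT^{-11/10}$. ∎

## Appendix B: From Normal Moments to P-values

Here we reduce Proposition 2 to a moment problem for the normal distribution. Three ideas are borrowed. Splitting counts along a binary tree follows Pătraşcu and Thorup (2016). Duality between limited independence and polynomials is used by Benjamini, Gurel-Gurevich, and Peled (2012). Repairing approximate independence by mixing goes back to Alon, Goldreich, and Mansour (2003).

Throughout, $r$ is fixed and $J$ is large. A quantity is *negligible* if it is $O(J^{-k})$ for every $k$, uniformly in all other choices.

### Coordinates

Let $M$ be the power of two in $[J^3,2J^3)$. Divide $[0,2^J]$, and each $(2^j,2^{j+1}]$ with $J\le j<2J$, into $M$ equal *cells*. Let $I$ range over the dyadic intervals that are unions of two or more cells. There are $D=(J+1)M-1$ of these.

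Define the Lévy–Ciesielski tent functions and their combinations by
$$
\phi_I(t)=\mathrm{dist}(t,\mathbb R\setminus I)/|I|^{1/2},\qquad W_x(t)=\sum_Ix_I\phi_I(t),\quad x\in\mathbb R^D .
$$
The derivatives $\phi_I'$ are orthonormal Haar functions. Every continuous function that is linear on cells and vanishes at $0$ and $K$ equals $W_x$ for a unique $x$, and $\|x\|^2=\int (W_x')^2$.

At most one interval of each length contributes at $t$. Summing over powers of two $\ell$ gives
$$
0\le\sum_I\phi_I(t)\le\sum_\ell\min(\ell/2,\,t)/\sqrt\ell\le5\sqrt t. \tag{12}
$$

A *configuration* assigns nonnegative integer counts with total $K$ to the cells. We identify it with the vector $x$ for which the count up to each cell boundary $t$ is $t+W_x(t)$. Explicitly, $x_I$ is the count in the left half of $I$ minus that in the right half, divided by $|I|^{1/2}$.

Given a configuration, allocate the labels $1,\ldots,K$ to cells uniformly at random subject to the counts. Then place each $u_i$ independently and uniformly in its cell. The resulting $u_i$ are exchangeable. Write $S(t)=\#\{i:u_i\le t\}$.

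Let $\mu$ be the multinomial law on configurations, which produces independent uniform $u_i$. The conditional probability that $k$ given labels fall in given cells is a polynomial of degree at most $k$ in $x$. So *any law with the moments of $\mu$ up to degree $k$ makes the $u_i$ uniform and $k$-wise independent.*

Under $\mu$, we have $x_I=\sum_i\phi_I'(u_i)$, with mean zero and identity covariance. Since $|\phi_I'|\le(M2^{-J})^{1/2}$, the cumulants of each fixed order $k\ge3$ are at most $C(M2^{-J})^{(k-2)/2}$ in absolute value. The moments of $\mu$ up to degree $4r$ thus differ negligibly from those of a standard normal vector.

### Correcting moments

**Lemma 1.** *Let $v=(v_\beta)$ be indexed by the monomials of degree at most $r$, with $v_0=1$ and every entry within $D^{-2r}$ of the corresponding moment of $\mu$. Then $v$ is the array of moments of a law on configurations.*

*Proof.* The attainable arrays form a compact convex set. If $v$ is outside it, there is a polynomial $P$ of degree at most $r$, nonnegative on configurations, with $\sum P_\beta v_\beta<0$. Scale its coefficients so that $\sum|P_\beta|=1$. Then
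$$
\mathrm E_\mu P\le D^{-2r},\qquad \mathrm E_\mu P^4\le C.
$$

There are at most $(D+1)^r$ orthonormal Hermite polynomials of degree at most $r$, and each has absolute coefficient sum at most $C$. Expanding $P$ in these and applying Cauchy–Schwarz shows that $P^2$ has normal expectation at least $cD^{-r}$. The same bound holds under $\mu$ with a smaller $c$.

Hölder's inequality now gives
$$
cD^{-r}\le\mathrm E_\mu P^2\le(\mathrm E_\mu P)^{2/3}(\mathrm E_\mu P^4)^{1/3}\le CD^{-4r/3},
$$
which is false for large $J$. ∎

**Lemma 2.** *Let $\xi$ be a random vector in $\mathbb R^D$ with $|\xi_I|\le J^3$ and with standard normal moments up to degree $r-1$. There is a law $\nu$ on configurations that has the moments of $\mu$ up to degree $r-1$, and whose moments of degree $r$ are at most $CJ^{3r}$ in absolute value. It can be coupled with $\xi$ so that, with conditional probability at least $1/3$ given $\xi$,*
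$$
|S(t)-t-W_\xi(t)|\le\frac2J\max(t,2^J)^{1/2}\quad\text{for all }0\le t\le K. \tag{13}
$$

*Proof.* Let the count up to each cell boundary $t$ be $\lfloor t+W_\xi(t)\rfloor$. For a given cell, let $\rho$ be the larger of $2^J$ and its left endpoint. The cell has length between $\rho/(2M)$ and $\rho/M$. By (12), its count differs from its length by at most $CJ^3\sqrt\rho$, and so lies between $0$ and $2\rho/M$.

We therefore have a configuration. Call its law $\tilde\nu$. Its coordinates differ from $\xi_I$ by at most $2|I|^{-1/2}$, so the moments of $\tilde\nu$ and $\mu$ up to degree $r-1$ differ negligibly.

By Lemma 1 there is a law $\nu'$ with the moments of $2\mu-\tilde\nu$ up to degree $r-1$ and those of $\mu$ in degree $r$. Then $\nu=(\tilde\nu+\nu')/2$ has the stated moments.

With probability $1/2$ we use the rounded configuration. For $k$ independent uniform points in a cell, the counting function departs from its linear interpolation by more than $y$ with probability at most $2\exp(-2y^2/k)$ (Massart, 1990). With $y=\sqrt\rho/J$ and $k\le2\rho/M$, this is at most $2e^{-J}$. Summing over the $D+1$ cells, and adding the rounding error of at most one, proves (13). ∎

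Each $\nu_s$ in Proposition 2 will come from Lemma 2. Part (b) of that proposition then follows at once. The moments of
$$
\Big(\mu-\sum w_s\nu_s\Big)\Big/\Big(1-\sum w_s\Big)
$$
equal those of $\mu$ up to degree $r-1$. In degree $r$ they differ by at most $C2^{-J}J^{3r}$, which is negligible. Lemma 1 supplies $\nu_0$.

## Appendix C: The Sampling Schemes

It remains to prove Proposition 2(a) by choosing $\xi$ for each $s$. The number of alternatives counted in $N(\tau(t))$ is $S(t)$. By the condition in that proposition, the nulls add at most one to $N(k)$ for $k\le n$. For $k>n$ we always have $N(k)<k$.

### A criterion for the step-up rule

Let $A=J^{1/2}$ in case (i) and $A=J^{1/3}$ in case (ii). Define $h\in\mathbb R^D$ by letting $W_h$ interpolate linearly between the values
$$
W_h(0)=W_h(K)=0,\qquad W_h(2^s)=3\cdot2^{s/2},\qquad W_h(2^j)=-10\cdot2^{j/2}/A\quad(s<j<2J).
$$
Its length $H=\|h\|$ satisfies
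$$
9\le H^2\le C(1+J/A^2). \tag{14}
$$
Also $W_h(t)\le-7\sqrt t/A$ on $[2^{s+1},K/2]$, and $W_h\le0$ on $[K/2,K]$.

Suppose (13) holds and $\xi=h+y$, where
$$
y_I\le1/A\ \text{ for all }I,\qquad W_y(2^s)\ge-2^{s/2}. \tag{15}
$$
We show that $2^s\le\mathrm{SU}\le2^{s+2}$.

First, $\tau(2^s)\le2^s+2^{s/2}$, so
$$
S(2^s)\ge2^s+(2-2/J)2^{s/2}\ge\tau(2^s)+1.
$$
Thus $N(k)\ge k$ at $k=\lceil\tau(2^s)\rceil$, and $\mathrm{SU}\ge2^s$.

Next, (12) and (15) give $W_y(t)\le5\sqrt t/A$. On $[2^{s+1},K/2]$ this yields
$$
S(t)\le t-(2/A-2/J)\sqrt t<\tau(t)-1.
$$
On $[K/2,K]$ we have $\tau(t)\ge t+(t/2)^{1/2}$, so
$$
S(t)\le t+(5/A+2/J)\sqrt t<\tau(t)-1.
$$
Beyond $\tau(K)=K+2^J$, and up to $n$, the count is at most $K+1$. Hence $N(k)<k$ for all $k\ge\tau(2^{s+1})$, and $\mathrm{SU}\le2^{s+2}$.

It now suffices to find $\xi$, as in Lemma 2, for which (15) has probability of order $q$.

### Case (i): matching three moments

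Here $H\le C$. Put $\lambda=1/(1+H^2)$, and let $\epsilon$ be a vector of independent random signs. Let $\xi$ equal $h$ or $-h$, each with probability $\lambda/2$. Otherwise let
$$
\xi=\Sigma^{1/2}\epsilon,\qquad \Sigma=(\mathrm{Id}-\lambda hh^{\top})/(1-\lambda).
$$
The matrix $\Sigma$ is positive definite with norm at most $10/9$, so the entries of $\xi$ are bounded by $J^3$. The law of $\xi$ is symmetric with identity covariance. Condition (15) holds with $y=0$, with probability at least $\lambda/2\ge c$.

### Case (ii): matching five moments

Let the $y_I$ be independent, equal to $1/A$ with probability $A^2/(1+A^2)$ and to $-A$ otherwise. They have mean zero, variance one, and fourth cumulant
$$
\kappa=A^2-4+A^{-2}\in[0,A^2].
$$
The nonnegative variable $5\cdot2^{s/2}/A-W_y(2^s)$ has mean $5\cdot2^{s/2}/A$. By Markov's inequality, $y$ satisfies (15) with probability at least $1-5/A$.

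By (14), both $\kappa$ and $H^4$ are at most $CJ^{2/3}$. This balance dictates the choice $A=J^{1/3}$. Set
$$
\lambda=c_0J^{-2/3},\qquad w=1-\lambda-\lambda\kappa/2,
$$
$$
m_2=1-\lambda H^2/w,\qquad m_4=3-\lambda(6H^2+H^4)/w .
$$
For a small enough absolute $c_0$, we have $w\ge1/2$, $1/2\le m_2\le1$, and $2\le m_4\le3$. So there is a symmetric variable $\zeta$ on $\{0,\pm(m_4/m_2)^{1/2}\}$ with second moment $m_2$ and fourth moment $m_4$.

Let $z$ have independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. These have normal moments up to degree five. Let $\sigma,\sigma'$ be random signs, let $\epsilon$ be a vector of independent signs, and put $e=h/H$. With all ingredients independent, define
$$
\xi=\begin{cases}
\sigma y+\sigma'h&\text{with probability }\lambda,\\
\epsilon&\text{with probability }\lambda\kappa/2,\\
z-\langle z,e\rangle e+\zeta e&\text{with probability }w .
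\end{cases}
$$
Its entries are bounded by $J^3$.

For $\theta\in\mathbb R^D$ write $v=\langle\theta,e\rangle$. Up to terms of degree six or more in $\theta$, the moment generating functions of the three components are $\exp(\|\theta\|^2/2)$ times, respectively,
$$
\cosh(Hv)+\frac{\kappa}{24}\sum_I\theta_I^4,\qquad
1-\frac1{12}\sum_I\theta_I^4,\qquad
\exp(-v^2/2)\,\mathrm E\exp(\zeta v).
$$
The terms in $\sum\theta_I^4$ cancel in the mixture. The values of $m_2$ and $m_4$ give, to the same degree,
$$
w\,\mathrm E\exp(\zeta v)=\exp(v^2/2)\,\{w+\lambda-\lambda\cosh(Hv)\}.
$$
The weighted sum of the three factors is therefore $w+\lambda+\lambda\kappa/2=1$. So $\xi$ has standard normal moments up to degree five.

The first component with $\sigma=\sigma'=1$ gives $\xi=h+y$. Thus (15) has probability at least $(\lambda/4)(1-5/A)\ge cJ^{-2/3}$.

### Case (iii): the step-down rule

By Gaussian quadrature there is a finitely supported law $\gamma$ with normal moments up to degree $r-1$. Let $b$ bound its support in absolute value, and put $a=5b+2$.

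There is also such a law $\gamma'$ with an atom at $-8a$. To see this, subtract a small multiple of that point mass from the normal law and renormalize. The Hankel matrix of moments up to degree $2r$ stays positive definite, so quadrature applies again. Then restore the point mass. The laws $\gamma$ and $\gamma'$ depend only on $r$.

Let the $\xi_I$ be independent, with law $\gamma'$ for $I_s=(2^s,2^{s+1}]$ and law $\gamma$ for every other interval. With probability at least $c$, both (13) and $\xi_{I_s}=-8a$ hold. Work on this event.

The tent $\phi_{I_s}$ vanishes for $t\le2^s$. There, (12) and (13) give
$$
S(t)\ge t-a(t+2^J)^{1/2}.
$$
Every integer $1\le k\le2^{s-1}$ equals $\tau(t)$ for some $t\le2^s$. Since $t/K<1$, this $k$ equals $t-a(t+2^J)^{1/2}$. Hence $N(k)\ge k$ for all such $k$, and $\mathrm{SD}\ge2^{s-1}$.

At the midpoint $t=3\cdot2^{s-1}$ of $I_s$, the tent has height $2^{s/2}/2$. So
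$$
S(t)\le t-4a2^{s/2}+a\sqrt t,\qquad \tau(t)\ge t-a\sqrt{2t}.
$$
Because $\sqrt t+\sqrt{2t}<3\cdot2^{s/2}$, we obtain $S(t)\le\tau(t)-a2^{s/2}$. Thus $N(k)<k$ at $k=\lfloor\tau(t)\rfloor$, and $\mathrm{SD}<2^{s+1}$.

This completes the proof of Proposition 2, and of Theorems 1 and 2. ∎

### The need for concavity

Repeat case (iii) with the atom at $+8a$ and with $\tau(u)=u+a\sqrt u$. The alternatives no longer have a concave distribution function.

The same estimates give $S(t)\ge\tau(t)+1$ at the midpoint of $I_s$, and $S(t)<\tau(t)-1$ for $2^{s+1}\le t\le K$. So $2^s\le\mathrm{SU}\le2^{s+2}$ with probability at least $c$. By (6), the step-up rule then has FDR at least $c\alpha L$, for any fixed $r$.
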